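\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\Sys}{\mathcal S}
\newcommand{\Adm}{\mathcal H}
\newcommand{\mesh}{\operatorname{mesh}}

\title{Conjoined conditionals, renewal antecedents,\\ and the limits of Stalnaker's thesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stalnaker's conditional logic the equation $P(\textit{if } X \textit{ then } Y)=P(Y|X)$ cannot hold nontrivially for all antecedents $X$. We ask how far it can be extended beyond conjunctions of conditional events. The ordinary events are assumed to form a countable algebra with a strictly positive probability and arbitrarily fine partitions. We consider classes of antecedents which contain the conditional events, are closed under conjunction, and contain the antecedents nested in their members, the latter being required to be possible. We prove that such a class can obey the equation if and only if each of its members has a renewal property on sequences of constituents. Hence there is a largest such class. It is decidable and does not depend on the probabilities assessed. Its first-degree members are, up to equivalence, exactly the conjunctions of conditional events. Finally, in van Fraassen's sequence model, every nested conditional with possible antecedents is almost surely equivalent to a sentence whose antecedents all belong to this class.
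\end{abstract}

\section{Introduction}

Many theories of uncertain reasoning rest on the identity
\begin{equation}\label{EQ}
P(\textit{if } X \textit{ then } Y)=P(Y|X),
\end{equation}
known as Stalnaker's thesis, or simply as \emph{the Equation}. For ordinary events it is satisfied by de Finetti's conditional event. The difficulties begin when $X$ itself contains conditionals. Compare:
\begin{align}
&\textit{If the lamp lights if switched on \textbf{and} the bell rings if pressed, the fuse is intact.}\label{AND}\\
&\textit{If the lamp lights if switched on \textbf{or} the bell rings if pressed, the fuse is intact.}\label{OR}
\end{align}
Sanfilippo, Pfeifer, Over and Gilio \cite{SPOG}, building on \cite{GS}, treat conjoined and iterated conditionals as random quantities and derive inference rules for them. The antecedent of their iterated conditional is a conditional event. In later work it may be a conjunction of conditional events (see \cite[Definition 4]{GOPS}). This covers (\ref{AND}), but neither (\ref{OR}) nor an antecedent which is itself iterated. Is the restriction to conjunctions accidental, and how far can it be relaxed?

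Some restriction is unavoidable in Stalnaker's logic C2 \cite{St68}, because there the unrestricted Equation has only trivial models \cite{St76,HH}. One response is to weaken the logic \cite{vF,Dam,Bacon}. The other, which we study, is to keep the logic and limit the antecedents. Van Fraassen \cite{vF} gave a model of C2, based on sequences of independent worlds, in which the Equation holds for ordinary antecedents; related accounts are \cite{McGee,SJ,Kauf}. Dorr and Mandelkern \cite{DM} axiomatized the logic of this model. The Equation is known to hold in it for some antecedents containing conditionals too (see \cite[Section 7]{DM}), and we claim no novelty for the fact that conjoined antecedents are allowed. To our knowledge, however, earlier work gives sufficient conditions and particular counterexamples, and no characterization.

We give a characterization which applies to all models of C2 over a strictly positive, finely divisible probability on a countable algebra. It concerns \emph{systems of antecedents}: classes which contain the conditional events, are closed under conjunction, and contain the antecedents nested in their members. Nested antecedents must be possible, in the sense made precise in Section~\ref{SEC:PRE}. Call $X$ a \emph{renewal sentence} if, when a finite word is placed in front of a sequence satisfying $X$, the truth value of $X$ at the new sequence depends on that word alone. We prove the following.
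\begin{enumerate}
\item A system obeys the Equation in some model of C2 if and only if it consists of renewal sentences. There is therefore a largest such system $\R$, and it is decidable (Theorem~\ref{THM:MAIN}).
\item A Boolean combination of conditional events belongs to $\R$ if and only if it is equivalent to a conjunction of conditional events (Theorem~\ref{THM:FIRST}). At the first degree, the antecedents admitted in \cite{GOPS} are thus all that such a system can admit.
\item In the sequence model, every sentence with possible antecedents is almost surely equivalent to one whose antecedents all belong to $\R$ (Theorem~\ref{THM:EXPR}). The restriction limits what may be supposed, but not what may be expressed.
\end{enumerate}

The paper is organized as follows. Section~\ref{SEC:PRE} fixes the notions used. Section~\ref{SEC:REN} introduces renewal sentences and relates them to the random quantities of \cite{SPOG}. Section~\ref{SEC:NEC} derives the renewal property from the Equation in the sequence model, and Section~\ref{SEC:REP} reduces arbitrary models to that one. Section~\ref{SEC:MAIN} contains the characterization, and Section~\ref{SEC:EXPR} the result on expressive power. Section~\ref{SEC:CONC} concludes.

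\section{Preliminary notions}\label{SEC:PRE}

\subsection{Events and sentences}
Throughout, $\A$ is a countable Boolean algebra of \emph{ordinary events}, with sure event $\Omega$. We write $AB$ for conjunction and $\no A$ for negation. We fix a finitely additive probability $\mu$ on $\A$ with $\mu(A)>0$ for $A\neq\emptyset$. The \emph{mesh} of a finite partition is the largest probability of one of its elements. We assume that $\mu$ is \emph{divisible}, that is, that there are partitions of arbitrarily small mesh. Any strictly positive assessment on finitely many constituents extends to such a pair $(\A,\mu)$, by adding tosses of a coin.

We fix successively finer partitions $\Pi_1,\Pi_2,\ldots$ which generate $\A$; their mesh tends to $0$. The ultrafilters of $\A$ are called \emph{worlds}. On the space $W$ of worlds, $\mu$ extends to a Borel probability without point masses.

\emph{Sentences} are built from ordinary events by negation, conjunction and the conditional $H\rhd E$, read \emph{if $H$ then $E$}. If $H\rhd E$ is a subsentence of $X$, then $H$ is an \emph{inner antecedent} of $X$. A \emph{simple conditional} is a sentence $H\rhd E$ with $H,E\in\A$ and $H\ne\emptyset$; it stands for the conditional event $E|H$. A \emph{conjoined conditional} is a conjunction of one or more simple conditionals. A \emph{first-degree sentence} is a Boolean combination of simple conditionals and ordinary events.

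\subsection{Stalnaker models and systems of antecedents}
\begin{definition}
A \emph{Stalnaker model} is a Boolean algebra $\B\supseteq\A$ with a finitely additive probability $P$ extending $\mu$ and an operation $\rhd$ such that, for all $H,K,E,F\in\B$,
\begin{itemize}
\item[(S1)] $H\rhd EF=(H\rhd E)(H\rhd F)$ and $H\rhd H=\Omega$;
\item[(S2)] $(H\rhd E)\vee(H\rhd\no E)=\Omega$;
\item[(S3)] $H(H\rhd E)=HE$;
\item[(S4)] $(H\rhd K)(K\rhd H)(H\rhd E)\subseteq K\rhd E$.
\end{itemize}
We assume, without loss of generality, that every element of $\B$ is denoted by a sentence. A sentence $X$ is \emph{admissible} in the model if $P(X\rhd Y)P(X)=P(XY)$ for every sentence $Y$.
\end{definition}
Conditions (S1)--(S4) are the algebraic form of C2. In particular, (S3) combines centering and modus ponens.

The basic example is van Fraassen's \emph{sequence model}. Its points are the sequences $s=(w_0,w_1,\ldots)$ of worlds, with the product probability $\lambda=\mu^{\mathbb N}$. We write $\theta^ks$ for the tail $(w_k,w_{k+1},\ldots)$, $k\ge0$. An ordinary event is true at $s$ if it is true at $w_0$. The sentence $H\rhd E$ is true at $s$ if the first tail satisfying $H$ satisfies $E$, or if no tail satisfies $H$. We write $X(s)\in\{0,1\}$ for the truth value of $X$ at $s$.

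A sentence is \emph{proper} if its inner antecedents are possible, in the sense that each has positive $\lambda$-probability. This extends the usual requirement $H\neq\emptyset$ on a conditional event. Two proper sentences are \emph{equivalent} if they agree $\lambda$-almost surely.

\begin{definition}\label{DEF:SYS}
A \emph{system of antecedents} is a set $\Sys$ of proper sentences which contains all simple conditionals, is closed under conjunction, and contains the inner antecedents of its members. It is \emph{tenable} if there is a Stalnaker model in which all its members are admissible.
\end{definition}
The last closure condition says that the conditionals used in building an antecedent are themselves subject to the Equation.

\subsection{Constituents and automata}
An \emph{alphabet} for $X$ is a finite partition $\Pi$ such that each ordinary event in $X$ is a union of its elements, which we call \emph{letters}. For instance, one may take the constituents generated by those events. We identify a set of letters with its union. The truth value of $X$ at a sequence depends only on the corresponding sequence of letters. For a word $u=a_1\cdots a_k$ we put $\mu(u)=\mu(a_1)\cdots\mu(a_k)$.

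A sequence of letters is \emph{rich} if every word occurs in it. Almost all sequences are rich, and richness is preserved by adding or deleting a finite prefix. A rich sequence can be lifted to a rich sequence over any finer alphabet, because each word occurs in it infinitely often.

An \emph{automaton} is a finite set $Q$ on which the letters act as maps. The word $a_1\cdots a_k$ acts by $q\mapsto a_1(\cdots(a_kq))$. The automaton is \emph{synchronizing} if some word acts as a constant. It is \emph{aperiodic} if, for every word $u$, the words $u^{n}$ and $u^{n+1}$ act alike for large $n$. In a synchronizing automaton all long prefixes of a rich sequence $s$ act as the same constant $q(s)$. This \emph{state map} is the unique map on rich sequences with $q(as)=a\,q(s)$. Automata have been associated with compound conditionals before \cite{TRH}; we need the following version.

\begin{lemma}\label{LEM:AUT}
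Let $X$ be proper, and let $q(s)$ be the list of truth values of its subsentences at a rich sequence $s$. Then $q$ is the state map of a synchronizing aperiodic automaton in which every letter is idempotent.
\end{lemma}
\begin{proof}
Given a letter $a$ and any list $q$, compute the list $aq$ from shorter to longer subsentences. An ordinary event takes its value on $a$, and Boolean compounds are computed as usual. The entry $H\rhd E$ takes the new value of $E$ if the new value of $H$ is true, and is otherwise unchanged. Then $q(as)=a\,q(s)$.

We check the three properties by adding the subsentences one at a time. Only a new entry $H\rhd E$ needs an argument. Some rich sequence satisfies $H$. A long prefix of it acts as a constant on the old entries and makes $H$ true, so it fixes the value of the new entry too. Next, suppose that $u^n$ and $u^{n+1}$ act alike on the old entries. While the leftmost copy of $u$ is applied in $u^{n+1}q$ and in $u^{n+2}q$, the old entries run through the same values. If $H$ is true at one of these steps, the new entry ends with the same value in both computations. Otherwise that copy of $u$ leaves it unchanged. In both cases $u^{n+2}q=u^{n+1}q$. The same two cases give $aaq=aq$.
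\end{proof}

From now on $Q$ denotes the set of lists of the form $q(s)$. These are the values of the constant words. The set $Q$ is closed under the action, and each of its elements has positive probability. In particular, a proper sentence has positive probability exactly when it is true at some rich sequence, and then it is true at some tail of every rich sequence. Thus properness and equivalence do not depend on the values of $\mu$.

We shall also use the elementary fact that the probability that a random word of length $n$ avoids a given word tends to $0$ exponentially.

\section{Renewal sentences}\label{SEC:REN}

In this section we define the class of antecedents which we are going to characterize, and we verify the Equation for it.

\begin{definition}\label{DEF:REN}
A proper sentence $X$ is a \emph{renewal sentence} if, for all rich sequences $s,t$ and every word $u$,
\begin{equation}\label{EQ:REN}
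X(s)=X(t)=1\quad\Longrightarrow\quad X(us)=X(ut).
\end{equation}
\end{definition}
The definition depends neither on the alphabet nor on $\mu$. If sequences are read from right to left, it says that the occurrences of $X$ form a recurrent event in Feller's sense \cite{Feller}.

Ordinary events are renewal sentences. So is a simple conditional $H\rhd E$: if $u$ contains a letter in $H$, the first such letter decides the conditional at $us$ and at $ut$, and otherwise it is true at both. It is immediate from (\ref{EQ:REN}) that renewal sentences are closed under conjunction.

\begin{theorem}\label{THM:SUFF}
Let $X$ be a renewal sentence with $\lambda(X)>0$, and let $\tau_X$ be the least $k$ such that $\theta^ks$ satisfies $X$. Then $\theta^{\tau_X}s$ has law $\lambda(\cdot|X)$ and is independent of $(\tau_X,w_0,\ldots,w_{\tau_X-1})$. In particular, $X$ is admissible in the sequence model.
\end{theorem}
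\begin{proof}
Fix a rich $t$ with $X(t)=1$. Let $N_n$ be the set of words $u$ of length $n$ such that $X(vt)=0$ for every nonempty suffix $v$ of $u$. By (\ref{EQ:REN}), a rich sequence has $\tau_X=n$ if and only if its first $n$ letters form a word of $N_n$ and its $n$th tail satisfies $X$. Hence, for Borel sets $D\subseteq W^n$ and $Y\subseteq W^{\mathbb N}$,
\[
\lambda\bigl(\tau_X=n,\ (w_0,\ldots,w_{n-1})\in D,\ \theta^ns\in Y\bigr)=\mu^n(D\cap N_n)\,\lambda(X)\,\lambda(Y|X).
\]
As $\tau_X$ is almost surely finite, the result follows.
\end{proof}

\begin{remark}\label{REM:RQ}
Let $\langle Y\rangle$ be the random quantity with value $\lambda(Y|a)$ on the constituent $a$. Take ordinary events $A,B,H,K$ with $H,K\neq\emptyset$, and put $x=\mu(A|H)$ and $y=\mu(B|K)$. Conditioning on the first letter gives $\langle H\rhd A\rangle=AH+x\no H$ and
\[
\langle (H\rhd A)(K\rhd B)\rangle=AHBK+x\,\no HBK+y\,AH\no K+z\,\no H\,\no K,
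\]
where $z$ is the probability of the conjunction. Moreover, for $X$ as in Theorem~\ref{THM:SUFF},
\begin{equation}\label{EQ:ITER}
\langle X\rhd Y\rangle=\langle XY\rangle+\lambda(Y|X)\,\langle\no X\rangle .
\end{equation}
These are the defining formulas for conjunction and iterated conditioning in \cite{SPOG}. Formula (\ref{EQ:ITER}) therefore extends that notion of iteration to all renewal antecedents of positive probability.
\end{remark}

\begin{remark}\label{REM:EX}
Renewal sentences can be nested to any depth. Given a proper sentence, choose for each of its conditional subsentences either that subsentence or its negation, and conjoin the choices. The result is a renewal sentence, because the values of these conditionals at $us$ are determined by $u$ and by their values at $s$.

On the other hand, Table~\ref{TAB} lists three short sentences which are not renewal sentences. The first is the kind of antecedent used by Stalnaker \cite{St76}. The second is the iterated conditional proposed in \cite{SPOG} as a model of the counterfactual.
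\end{remark}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
$X$ & $s$ & $t$\\
\hline
$A\vee(A\rhd B)$ & $a\cdots$ & $b\cdots$\\
$\no A\rhd(A\rhd B)$ & $aca\cdots$ & $bca\cdots$\\
$(A\rhd B)\rhd A$ & $ba\cdots$ & $a\cdots$\\
\hline
\end{tabular}
\caption{Here $a=AB$, $b=A\no B$ and $c=\no A$ are nonempty. In each row $X(s)=X(t)=X(cs)=1$, while $X(ct)=0$.}
\label{TAB}
\end{table}

\section{Necessity of the renewal property in the sequence model}\label{SEC:NEC}

We first show that the Equation forces (\ref{EQ:REN}) to hold on average over $u$. We then use conjoined conditionals to isolate a single word. The first step is a return time computation in the manner of Kac \cite{Kac}, and the resulting sum is akin to the overlap sums for patterns in random words \cite{GO}.

\begin{lemma}\label{LEM:BAL}
Let $Z$ be proper with $\lambda(Z)>0$, and suppose that
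\begin{equation}\label{EQ:HYP}
\lambda(Z\rhd Y)=\lambda(Y|Z)\quad\text{for every Boolean combination $Y$ of subsentences of $Z$.}
\end{equation}
Then, for all rich $s,t$ satisfying $Z$,
\begin{equation}\label{EQ:BAL}
\sum_u\mu(u)\,[Z(us)-Z(ut)]=0,
\end{equation}
where the sum is over all words and converges absolutely.
\end{lemma}
\begin{proof}
Consider the automaton of $Z$, and let $F\subseteq Q$ be the set of states in which $Z$ is true. A term of (\ref{EQ:BAL}) vanishes when $u$ contains a constant word, which gives absolute convergence.

Let $r(q)$ be the sum of $\mu(u)$ over all words $u$, including the empty one, such that $vq\notin F$ for every nonempty suffix $v$ of $u$. These words avoid any constant word with value in $F$, so $r(q)$ is finite. By summing over the word which precedes the first tail satisfying $Z$, we obtain for every $Y$
\begin{equation}\label{EQ:KAC}
\lambda(Z\rhd Y)=\int_{ZY}r(q(s))\,d\lambda(s).
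\end{equation}
Each state is described by a Boolean combination of subsentences. Thus (\ref{EQ:HYP}) gives $r=\kappa$ on $F$, where $\kappa=1/\lambda(Z)$.

For a function $h$ on $Q$ put $(Lh)(q)=\sum_a\mu(a)h(aq)$. Splitting off the last letter of $u$, we get $r=1+L(r\,1_{Q\setminus F})=1+Lr-\kappa L1_F$. By iteration,
\[
r-L^Nr=N-\kappa\sum_{n=1}^NL^n1_F .
\]
Evaluate this at $q(s)$ and at $q(t)$, where $r$ has the same value, and subtract:
\[
L^Nr(q(s))-L^Nr(q(t))=\kappa\sum_{|u|\le N}\mu(u)[Z(us)-Z(ut)].
\]
The left side tends to $0$, since a long random word acts as a constant with probability tending to $1$.
\end{proof}

\begin{theorem}\label{THM:NEC}
Let $X$ be proper. Suppose that (\ref{EQ:HYP}) holds for $Z=XC$ whenever $C$ is a conjoined conditional with $\lambda(XC)>0$. Then $X$ is a renewal sentence.
\end{theorem}
\begin{proof}
Let $\Pi$ be an alphabet for $X$, and let $s,t$ be rich sequences satisfying $X$. Put $\Delta(v)=X(vs)-X(vt)$; we use the same notation for words $v$ over a finer alphabet. Fix $u=a_1\cdots a_k$ with $k\ge1$. We show that $\Delta(u)=0$.

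By divisibility, choose pairwise disjoint nonempty events $U_i\subseteq a_i$ whose total probability $\eta$ satisfies $\eta<\min_{a\in\Pi}\mu(a)$ and $(1-\eta)^{-k}<2$. Then choose an event $D$ which is disjoint from them and meets every letter of $\Pi$. Its probability $\delta$ can be made arbitrarily small. Put $G_i=U_1\vee\cdots\vee U_i$, with $G_0=\emptyset$, and for $0\le j\le k$ define
\[
C_j=\bigl(\no{G_j}\rhd D\bigr)\wedge\bigwedge_{i=1}^j\bigl(\no{G_{i-1}}\rhd(U_i\vee D)\bigr).
\]
We work over the alphabet generated by $\Pi$, the $U_i$ and $D$. Let $V_j$ be the set of words in the letters $U_1,\ldots,U_j$ in which, for $i\ge2$, every occurrence of $U_i$ comes after some occurrence of $U_{i-1}$. A rich sequence satisfies $C_j$ if and only if the part before its first letter in $D$ belongs to $V_j$.

Lift $s,t$ to rich sequences $s',t'$ whose first letters lie in $D$. Both satisfy $XC_j$. For every word $v$ we have $C_j(vs')=C_j(vt')$. If $v$ has no letter in $D$, this common value is $1$ exactly when $v\in V_j$. Lemma~\ref{LEM:BAL}, applied to $XC_j$, therefore gives
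\[
\Bigl|\sum_{v\in V_j}\mu(v)\Delta(v)\Bigr|\le\sum_{n\ge1}\min\{n\delta,\rho_n\},
\]
where $\rho_n$ is the probability that a random word of length $n$ does not act as a constant in the automaton of $X$. Indeed, the right side bounds the contribution of the words having a letter in $D$. The sequence $(\rho_n)$ is summable, and neither it nor the left side depends on $D$. Letting $\delta\to0$, we see that the sum on the left is $0$.

By subtracting the cases $j=k$ and $j=k-1$, we obtain
\[
\sum_{v\in V_k\setminus V_{k-1}}\mu(v)\Delta(v)=0 .
\]
The words in this sum are those in which $U_1,\ldots,U_k$ all occur, with their first occurrences in that order. One of them is $U_1\cdots U_k$, which has weight $p=\prod_i\mu(U_i)$ and contributes $p\,\Delta(u)$. Their total weight is
\[
\prod_{i=1}^k\frac{\mu(U_i)}{1-\mu(G_i)}\le(1-\eta)^{-k}p<2p .
\]
Hence $|\Delta(u)|<1$, that is, $\Delta(u)=0$.
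\end{proof}

\section{Arbitrary Stalnaker models}\label{SEC:REP}

Theorem~\ref{THM:NEC} leaves open that another model of C2 could admit more antecedents. In this section we exclude that possibility. We fix a Stalnaker model in which \emph{every conjoined conditional is admissible}. Since $\Omega\rhd E=E$, ordinary events are admissible as well.

\subsection{Selected states}
Let $\Sigma$ be the Stone space of the countable algebra $\B$. We call its points \emph{states}, regard the elements of $\B$ as subsets of $\Sigma$, and extend $P$ to a Borel probability. A state $x$ has the world $w(x)=x\cap\A$.

By (S1) and (S2), for $x\notin H\rhd\emptyset$ the set $\{E: x\in H\rhd E\}$ is a state $f_H(x)\in H$. By (S3), $f_H(x)=x$ for $x\in H$. By (S4), $f_H(x)=f_K(x)$ whenever $f_H(x)\in K$ and $f_K(x)\in H$. Again by (S4), if $f_H(x)$ and $f_K(x)$ are defined, then $f_{H\vee K}(x)$ is defined and equals one of them. As in the usual completeness proof for C2, the states selected at $x$ are therefore linearly ordered by
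\[
y\preceq z\quad\Longleftrightarrow\quad y=f_H(x)\text{ for some $H$ containing $z$}.
\]
This order starts with $x$, and $f_H(x)$ is its first element in $H$.

Let $\Adm$ be the set of admissible elements of positive probability. For $H\in\Adm$, the map $f_H$ is defined almost everywhere and has law $P(\cdot|H)$. In particular, preimages of null sets are null. Whenever a property holds almost everywhere, we may thus discard a null set so that the property holds at all remaining states, and these are closed under the countably many maps $f_H$, $H\in\Adm$. We do so without further mention. We restrict the order at $x$ to the states $f_H(x)$ with $H\in\Adm$.

Given an alphabet and a proper subset $G$ of its letters, let $B_G$ be the set of $x$ at which every letter of $G$ is met before $f_{\no G}(x)$. For $E\subseteq\no G$ and $J\subseteq G$, we have $f_{\no J}(x)\in E$ if and only if $f_{\no G}(x)\in E$ and all letters met earlier belong to $J$. Inclusion--exclusion over the sets of letters $J$, as used for random orderings in \cite{BM}, gives
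\begin{equation}\label{EQ:IE}
1_{B_G}\,1[f_{\no G}\in E]=\sum_{J\subseteq G}(-1)^{|G\setminus J|}\,1[f_{\no J}\in E].
\end{equation}
The expectation of the right side is proportional to $P(E)$. Thus
\begin{equation}\label{EQ:LAW}
P(B_G,\ f_{\no G}\in E)=P(B_G)\,P(E|\no G).
\end{equation}

\subsection{The first degree}
We first derive an almost sure instance of the Flattening law of \cite{DM}.

\begin{lemma}\label{LEM:FLAT}
If $\emptyset\ne H\subseteq K$ are ordinary events, then $w(f_H(f_K(x)))=w(f_H(x))$ almost everywhere.
\end{lemma}
\begin{proof}
Fix an ordinary event $E$, and let $N$ be the set of $x$ for which exactly one of the two worlds is in $E$. It suffices to show that $P(N)=0$. Let $\Pi$ be an alphabet for $H$ and $E$. Let $\Pi'$ be a finer one, of mesh at most $\mu(H)/2$.

Fix a letter $F\subseteq H$ of $\Pi'$ and put $\varepsilon=\mu(F)/\mu(H)$. For a set $G\subseteq\no H$ of letters of $\Pi$, put $U_G=\no G\rhd F$. Then $P(U_G)\le\varepsilon\le1/2$. The complement of $U_G$ is the simple conditional $\no G\rhd\no F$, which belongs to $\Adm$. Let $e_G$ be its selection map. By admissibility and centering,
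\[
P(U_G,\ e_G\in D)=P(U_G)\,P(D\,|\,\no{U_G})\qquad(D\in\B).
\]
For $J\subseteq G$ we have $U_J\subseteq U_G$. Hence $e_G=e_J$ unless $e_J\in U_G$, and $P(U_J,\ e_J\in U_G)\le2\varepsilon^2$. Also $|P(G|\no{U_J})-\mu(G)|\le\varepsilon$. It follows that
\[
\bigl|P(U_J,\ e_G\in G)-P(U_J)\mu(G)\bigr|\le3\varepsilon^2 .
\]
Multiplying (\ref{EQ:IE}), with $F$ in place of $E$, by $1[e_G\in G]$, we obtain
\begin{equation}\label{EQ:EST}
P(B_GU_G,\ e_G\in G)\le P(B_GU_G)\,\mu(G)+3\cdot2^{|\Pi|}\varepsilon^2 .
\end{equation}

As $G$ and $F$ vary, the sets $B_GU_G$ partition the states: $G$ consists of the letters met before $f_H(x)$, and $F$ contains $f_H(x)$. Suppose that $x\in N\cap B_GU_G$, and put $y=f_K(x)$. Then $y\prec f_H(x)$. Moreover $y\notin U_G$, since otherwise $f_H(y)$ and $f_H(x)$ would both lie in $F$. Thus $e_G(x)\preceq y\prec f_H(x)$, and so $e_G(x)\in G$.

Now sum (\ref{EQ:EST}) over $G$ and $F$. For fixed $\Pi$, the sum of the error terms tends to $0$ with the mesh of $\Pi'$. The sum of the main terms is the expected total probability of the letters met before $f_H(x)$. Therefore
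\[
P(N)\le\sum_{a\in\Pi,\ a\subseteq\no H}\mu(a)\,P\bigl((a\vee H)\rhd a\bigr)\le\frac{\mesh(\Pi)}{\mu(H)},
\]
and the mesh of $\Pi$ is arbitrarily small.
\end{proof}

The next argument recovers McGee's independence principle \cite{McGee}, and with it the probabilities of compounds.

\begin{lemma}\label{LEM:FIRST}
Every first-degree sentence has the same probability under $P$ as under $\lambda$.
\end{lemma}
\begin{proof}
For distinct letters $c_1,\ldots,c_m$ with union $S$, let $Y=Y(c_1,\ldots,c_m)$ be the event that they are first met in this order. It is determined by the worlds $w(f_H(x))$ with $H\subseteq S$. For a letter $a$ outside $S$, Lemma~\ref{LEM:FLAT} gives $Y=f_{\no a}^{-1}(Y)$. Hence $P(Y)=P(Y|\no a)$, so $Y$ is independent of $a$. Splitting according to the letter of $x$, we get
\[
P\bigl(Y(c_1,\ldots,c_m)\bigr)=\frac{\mu(c_1)}{\mu(S)}\,P\bigl(Y(c_2,\ldots,c_m)\bigr).
\]
The same recursion holds for $\lambda$. It determines the law of the order in which the letters are first met, and that order determines every first-degree sentence over the alphabet.
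\end{proof}

\subsection{The sequence associated with a state}
Let $T$ be the set of sequences of pairwise distinct worlds which meet every nonempty ordinary event. Then $\lambda(T)=1$. The \emph{type} of a state, or of a sequence, is the family of truth values of all simple conditionals there.

Distinct sequences in $T$ have distinct types. Indeed, at the first index where they differ, take an ordinary event containing the two terms and none of the earlier ones; the two sequences have different first terms in this event. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Section 15.A]{Kechris}. So, by Lemma~\ref{LEM:FIRST}, almost every state $x$ has the type of a unique sequence
\[
\Lambda(x)=(w_0,w_1,\ldots)\in T,
\]
and $\Lambda$ is a Borel map with law $\lambda$. For ordinary $H\neq\emptyset$, the world of $f_H(x)$ is the first term of $\Lambda(x)$ in $H$.

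Put $y_k(x)=f_H(x)$, where $H$ is any ordinary event containing $w_k$ and none of $w_0,\ldots,w_{k-1}$. By (S4), the choice of $H$ is immaterial. We have $x=y_0\prec y_1\prec\cdots$. Moreover,
\begin{equation}\label{EQ:EARLY}
h\prec y_k\quad\Longrightarrow\quad w(h)\in\{w_0,\ldots,w_{k-1}\},
\end{equation}
since otherwise $H$ could be chosen to contain $w(h)$.

\begin{lemma}\label{LEM:SHIFT}
For every $k$, we have $\Lambda(y_k(x))=\theta^k\Lambda(x)$ almost everywhere.
\end{lemma}
\begin{proof}
We first show that $w_0,\ldots,w_{k-1}$ almost surely do not occur in $\Lambda(y_k)$. For large $n$, let $G_n=G_n(x)$ consist of the first $k$ distinct letters of $\Pi_n$ met at $x$. For a fixed $l$, formula (\ref{EQ:LAW}) shows that the $l$th term of $\Lambda(f_{\no{G_n}}(x))$ lies in $G_n$ with probability at most $k\,\mesh(\Pi_n)$. As soon as $\Pi_n$ separates $w_0,\ldots,w_k$, the event $G_n$ contains $w_0,\ldots,w_{k-1}$, and $f_{\no{G_n}}(x)=y_k$. Fatou's lemma proves the assertion.

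Now let $H\neq\emptyset$ be an ordinary event avoiding $w_0,\ldots,w_{k-1}$. Enlarge it to an ordinary event $K$ which still avoids them and contains $w_k$. Then $y_k=f_K(x)$. By Lemma~\ref{LEM:FLAT}, the sequences $\Lambda(y_k)$ and $\theta^k\Lambda(x)$ have the same first term in $H$. Both avoid $w_0,\ldots,w_{k-1}$, so the argument used above for distinct types shows that they are equal.
\end{proof}

There might still be selected states strictly between $y_k$ and $y_{k+1}$. We show that conjoined antecedents do not select them. We write $\tau_C$ also for $\tau_C\circ\Lambda$.

\begin{lemma}\label{LEM:HID}
If $C$ is a conjoined conditional with $\lambda(C)>0$, then $f_C=y_{\tau_C}$ almost everywhere.
\end{lemma}
\begin{proof}
By Lemma~\ref{LEM:SHIFT}, $y_{\tau_C}\in C$, so $f_C\preceq y_{\tau_C}$. We prove equality on $\{\tau_C=m\}$ by induction on $m$, for all $C$ simultaneously. The case $m=0$ is centering. Let $m\ge1$, and put $N=\{\tau_C=m,\ f_C\prec y_m\}$.

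Write $C=\bigwedge_i(H_i\rhd E_i)$. For an ordinary event $G$, put
\[
C'=\bigwedge_i\bigl((H_i\vee\no G)\rhd(E_i\vee\no G)\bigr),\qquad \tau'=\tau_{C'} .
\]
Both $C$ and $\no G$ imply $C'$. Consequently
\begin{equation}\label{EQ:THIN}
\lambda(\tau'\ge m)\le\mu(G)^m,\qquad \lambda(G|C')\le\mu(G).
\end{equation}

Suppose that $x\in N$ and $w_0,\ldots,w_{m-1}\in G$. For $j<m$, the tail $\theta^j\Lambda(x)$ falsifies some $H_i\rhd E_i$. The term which falsifies it has index less than $m$, because $\theta^m\Lambda(x)$ satisfies $C$. Hence that tail falsifies $C'$ too, and $\tau'=m$. Furthermore $f_{C'}(x)\preceq f_C(x)\prec y_m$, so $f_{C'}(x)\in G$ by (\ref{EQ:EARLY}).

By admissibility, $P(f_{C'}\in G)=\lambda(G|C')$. By the induction hypothesis and Theorem~\ref{THM:SUFF},
\[
P(\tau'<m,\ f_{C'}\in G)=\lambda(\tau'<m)\,\lambda(G|C').
\]
Subtracting and using (\ref{EQ:THIN}), we obtain
\[
P(N,\ w_0,\ldots,w_{m-1}\in G)\le P(\tau'\ge m,\ f_{C'}\in G)\le\mu(G)^{m+1}.
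\]
Finally, choose $G$ at random by including each letter of $\Pi_n$ independently with probability $g\in(0,1)$. The mean of the left side is at least $g^mP(N)$. The quantity $\mu(G)$ has mean $g$ and variance at most $\mesh(\Pi_n)$, so the mean of the right side tends to $g^{m+1}$. Thus $P(N)\le g$ for every $g$, and $P(N)=0$.
\end{proof}

\begin{theorem}\label{THM:REP}
Consider a Stalnaker model in which every conjoined conditional is admissible. Let $X$ be a proper sentence whose inner antecedents are admissible. Then, almost everywhere, $x\in X$ if and only if $\Lambda(x)$ satisfies $X$. In particular, $P(X)=\lambda(X)$.
\end{theorem}
\begin{proof}
We argue by induction on $X$. Only the case $X=H\rhd E$ needs proof. By the induction hypothesis $P(H)=\lambda(H)>0$, so $H\in\Adm$. Put $h=f_H(x)$ and $k=\tau_H$. By Lemma~\ref{LEM:SHIFT} and the induction hypothesis, $y_k$ is the first of the $y_j$ in $H$. Hence $h\preceq y_k$.

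Let $c_1,c_2,\ldots$ be the letters of $\Pi_n$ in the order of their first occurrence in $\Lambda(h)$. This order is described by the conjoined conditional
\[
C_n=\bigwedge_i\bigl(\no{c_1\vee\cdots\vee c_{i-1}}\rhd c_i\bigr),
\]
which has positive probability and contains $h$. By Lemma~\ref{LEM:HID}, $f_{C_n}(x)=y_j\preceq h$ for some $j\le k$. One value of $j$ occurs for infinitely many $n$. For this value $y_j$ and $h$ have the same type, so $\Lambda(y_j)=\Lambda(h)$. By the induction hypothesis, $y_j\in H$. Thus $j=k$ and $h=y_k$.

It follows that $x\in H\rhd E$ if and only if $y_k\in E$, that is, if and only if $\theta^k\Lambda(x)$ satisfies $E$.
\end{proof}

\section{The largest tenable system}\label{SEC:MAIN}

\subsection{The general case}
Let $\R$ be the set of renewal sentences all of whose inner antecedents are renewal sentences. Combining the last three sections, we obtain the main result.

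\begin{theorem}\label{THM:MAIN}
Let $\mu$ be a strictly positive divisible probability on a countable algebra. Then $\R$ is a system of antecedents, and a system $\Sys$ is tenable if and only if $\Sys\subseteq\R$. The set $\R$ does not depend on $\mu$. Membership in $\R$ is decidable from a sentence and the logical relations among its ordinary events.
\end{theorem}
\begin{proof}
By the observations after Definition~\ref{DEF:REN}, $\R$ is a system and does not depend on $\mu$. Its members are admissible in the sequence model: this is Theorem~\ref{THM:SUFF} for those of positive probability, and is trivial for the others.

Conversely, take a model in which all members of $\Sys$ are admissible. They include the conjoined conditionals, so Theorem~\ref{THM:REP} applies. Let $X\in\Sys$, and let $Z=XC$, where $C$ is a conjoined conditional and $\lambda(Z)>0$. Then $Z\in\Sys$. If $Y$ is a Boolean combination of subsentences of $Z$, then $Z$, $ZY$ and $Z\rhd Y$ are proper and have their inner antecedents in $\Sys$. Hence
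\[
\lambda(Z\rhd Y)=P(Z\rhd Y)=P(Y|Z)=\lambda(Y|Z).
\]
By Theorem~\ref{THM:NEC}, $X$ is a renewal sentence. The same applies to its inner antecedents, since they belong to $\Sys$. Thus $X\in\R$.

For decidability, treat the inner antecedents from the inside out, and then the sentence itself. At each stage compute the action in Lemma~\ref{LEM:AUT}, the set $Q$ of values of constant words, and the subset $F$ on which the current sentence is true. The sentence has positive probability exactly when $F\ne\emptyset$. It is a renewal sentence exactly when no word sends a pair in $F\times F$ to a pair with just one component in $F$. This is a reachability problem in a finite graph.
\end{proof}

In particular, no tenable system contains a sentence of Table~\ref{TAB}. The last two rows show that the obstruction does not require a disjunction of conditionals. One iteration inside the antecedent, to the right or to the left, can be enough.

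\begin{remark}
Closure under conjunction cannot be omitted from Definition~\ref{DEF:SYS}. Take an alphabet of three letters $a,b,d$. Let $X$ state that the sequence, after consecutive repetitions are deleted, begins with $dabdabd$ or with $dbadbad$. This can be written with the ordinary antecedents $\no a,\no b,\no d$. The word $u=dab$ shows that $X$ is not a renewal sentence. However, for $s$ satisfying $X$, the value $X(us)$ depends only on $u$ and on which of the two patterns begins $s$. Reversing every maximal $d$-free factor preserves the weights of words and exchanges the patterns. So the function $r$ in (\ref{EQ:KAC}) is constant on $X$, and $X$ is admissible in the sequence model.
\end{remark}

\subsection{The case of first-degree antecedents}
At the first degree the renewal property has a syntactic meaning. Moreover, for almost all assessments, closure of the new antecedent under conjunction is not needed.

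\begin{theorem}\label{THM:FIRST}
Let $\mu$ be as in Theorem~\ref{THM:MAIN}, and let $X$ be a first-degree sentence with alphabet $\Pi$.
\begin{itemize}
\item[(i)] $X$ belongs to a tenable system if and only if it is equivalent to a conjoined conditional.
\item[(ii)] If it is not so equivalent, there is a polynomial, not identically zero on the probability simplex over $\Pi$, with the following property. Unless $(\mu(a))_{a\in\Pi}$ is a root of it, no Stalnaker model makes both $X$ and all conjoined conditionals admissible.
\end{itemize}
\end{theorem}
\begin{proof}
The value $X(s)$ depends only on the order of the first occurrences of the letters in $s$. If $\lambda(X)=0$, then $X\in\R$ and $X$ is equivalent to $\Omega\rhd\emptyset$. So assume $\lambda(X)>0$, and put $n=|\Pi|$.

(i) By Theorem~\ref{THM:MAIN}, it remains to show that if $X$ is a renewal sentence, then it is equivalent to a conjoined conditional. For $G\subsetneq\Pi$, let $E_G$ be the set of letters which are the first letter outside $G$ in some rich sequence satisfying $X$. Then $X$ implies
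\[
C=\bigwedge_{G\subsetneq\Pi}(\no G\rhd E_G).
\]
Conversely, let $s$ satisfy $C$, with order of first occurrences $a_1,\ldots,a_n$. We construct rich sequences $t_i$ satisfying $X$ whose order begins with $a_1,\ldots,a_i$. Any rich sequence satisfying $X$ serves as $t_0$. Given $t_i$ with $i<n$, put $u=a_1\cdots a_i$. Then $ut_i$ has the same order as $t_i$, so it satisfies $X$. Since $s$ satisfies $C$, there is a rich $t$ satisfying $X$ whose first letter outside $\{a_1,\ldots,a_i\}$ is $a_{i+1}$. By (\ref{EQ:REN}), we may take $t_{i+1}=ut$. Finally $t_n$ and $s$ have the same order, so $X(s)=1$.

(ii) By (i), there are rich $s,t$ satisfying $X$ for which $\Delta(u)=X(us)-X(ut)$ is not identically zero. The value $\Delta(u)$ depends only on the list $\pi=(a_1,\ldots,a_k)$ of the distinct letters of $u$ in order of occurrence. It vanishes for $k=0$ and for $k=n$. If a model as in (ii) exists, then Theorem~\ref{THM:REP} and Lemma~\ref{LEM:BAL} give
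\begin{equation}\label{EQ:RAT}
\sum_{0<|\pi|<n}\Delta(\pi)\,\omega(\pi)=0,\qquad
\omega(\pi)=\prod_{i=1}^{k}\frac{\mu(a_i)}{1-\mu(a_1)-\cdots-\mu(a_i)} .
\end{equation}
It suffices to show that this rational function is not identically zero on the simplex.

Choose a longest $\pi=(a_1,\ldots,a_k)$ with $\Delta(\pi)\ne0$. Give $a_i$ the weight $\varepsilon^{i-1}$ and every other letter the weight $\varepsilon^k$, normalize, and let $\varepsilon\to0$. For any list $\sigma$ in the sum we have $\omega(\sigma)=b(\sigma)/d(\sigma)$. Here $b(\sigma)$ is the probability that the order of first occurrences begins with $\sigma$, and $d(\sigma)$ is the probability of the letters outside $\sigma$. Now $b(\pi)\to1$, so $\omega(\pi)$ has exact order $\varepsilon^{-k}$. Let $\sigma\ne\pi$ have length at most $k$. If $\sigma$ is a prefix of $\pi$, then $\omega(\sigma)=O(\varepsilon^{-(k-1)})$. Otherwise $b(\sigma)\to0$ and $1/d(\sigma)=O(\varepsilon^{-k})$. Hence the term of $\pi$ dominates all the others in (\ref{EQ:RAT}).
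\end{proof}

\section{Expressive power of renewal antecedents}\label{SEC:EXPR}

In this section we show that the sentences whose inner antecedents lie in $\R$ express everything that proper sentences express. The induction follows the one used by Wilke \cite{Wilke} to translate aperiodic automata into temporal logic (see also \cite{DG}). The additional point is that it can be carried out with renewal antecedents only.

\begin{theorem}\label{THM:EXPR}
Every proper sentence is equivalent to a proper sentence all of whose inner antecedents belong to $\R$.
\end{theorem}
\begin{proof}
We temporarily allow arbitrary finite alphabets and an operator $\mathsf N$, where $\mathsf NY$ is true at $s$ if $Y$ is true at $\theta s$. Call a sentence \emph{good} if each of its inner antecedents is true at some rich sequence and satisfies (\ref{EQ:REN}). By induction, the value of a good sentence at a rich sequence is determined, among rich sequences, by a finite prefix. In particular, each of its inner antecedents is true at some tail of every rich sequence. A good sentence without $\mathsf N$ is proper and has its inner antecedents in $\R$. By Lemma~\ref{LEM:AUT}, it suffices to prove the following claim.

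\smallskip
\emph{For every synchronizing aperiodic automaton and every $q\in Q$, the condition $q(s)=q$ is defined on rich sequences by a good sentence. If all letters are idempotent, then $\mathsf N$ is not needed.}
\smallskip

Call a letter \emph{active} if it acts neither as the identity nor as a constant. We use induction on $|Q|$ and, for fixed $|Q|$, on the number of active letters. The case $|Q|=1$ is trivial. If no letter is active, take $H\rhd E$, where $H$ consists of the constant letters and $E$ of those with value $q$.

Otherwise fix an active letter $c$. An aperiodic permutation is the identity, so $|cQ|<|Q|$. In the idempotent case $c$ is not the only letter, since the automaton is synchronizing.

\emph{The prefix before the first $c$.} For $p\in Q$, modify the automaton by letting $c$ act as the constant $p$. This preserves the hypotheses and reduces the number of active letters. The new state at $s$ is $vp$, where $v$ is the longest $c$-free prefix of $s$. Taking a conjunction over $p$, we obtain for each map $g:Q\to Q$ a good sentence $S_g$ stating that $v$ acts as $g$. In the idempotent case $S_g$ does not contain $\mathsf N$.

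\emph{The blocks.} A rich sequence $s$ beginning with $c$ factors as $cv_0\,cv_1\cdots$, with $c$-free and possibly empty words $v_i$. In the idempotent case we use instead the factorization $c^{n_0}v_0\,c^{n_1}v_1\cdots$, with $n_i\ge1$ and nonempty $c$-free words $v_i$. Let $g_i$ be the action of $v_i$, and put $\beta(s)=(g_0,g_1,\ldots)$. This is a rich sequence over the finite alphabet $\Gamma$ of maps which can so occur.

Let $g\in\Gamma$ act on $cQ$ by $p\mapsto c\,g(p)$. Every word over $\Gamma$ then acts as the restriction of a word of the original automaton, so the new automaton is aperiodic. A product of blocks containing a constant word acts as a constant. Hence the new automaton is synchronizing, and its state at $\beta(s)$ is $q(s)$. By induction, for $p\in cQ$ there is a good sentence $Y_p$ over $\Gamma$, possibly containing $\mathsf N$, which defines the state $p$.

\emph{The translation.} Let $\mathsf MY$ stand for $\no c\rhd Y$ in the idempotent case, and for $\mathsf NY$ otherwise. Define a translation from sentences over $\Gamma$, commuting with the Boolean operations, by
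\[
g^*=\mathsf MS_g,\qquad(\mathsf NY)^*=\mathsf M(c\rhd Y^*),\qquad(H\rhd Y)^*=(c\wedge H^*)\rhd Y^* .
\]
The map $\beta$ sends the tails of $s$ which begin with $c$ onto the tails of $\beta(s)$, in order. By induction on good $Y$, it follows that $Y^*(s)=Y(\beta(s))$ for every rich $s$ beginning with $c$.

We check that $Y_p^*$ is good. Apart from $c$, $\no c$ and those inside the $S_g$, its inner antecedents have the form $c\wedge H^*$, where $H$ is an inner antecedent of $Y_p$. Such a sentence is true at some rich sequence, since $H$ is true at a tail of $\beta(s)$. Suppose that $s$ and $t$ satisfy it, and let $u$ be a nonempty word. If $u$ does not begin with $c$, then the sentence is false at both $us$ and $ut$. If $u$ begins with $c$, then, as $s$ and $t$ also begin with $c$, there is a word $u'$ over $\Gamma$ such that
\[
\beta(us)=u'\beta(s),\qquad\beta(ut)=u'\beta(t).
\]
Thus (\ref{EQ:REN}) for $c\wedge H^*$ follows from (\ref{EQ:REN}) for $H$.

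Finally, the condition $q(s)=q$ is defined by the good sentence
\[
\bigvee_{p\in cQ}\ \bigvee_{g:\ g(p)=q}\ S_g\wedge(c\rhd Y_p^*).
\]
In the idempotent case the translation has removed every occurrence of $\mathsf N$.
\end{proof}

\begin{remark}
Theorem~\ref{THM:EXPR} does not conflict with the triviality results. If $X$ is not a renewal sentence, a proper conditional $X\rhd Y$ can still be paraphrased by a sentence in which every conditional obeys the Equation. But the paraphrase need not be a conditional with antecedent $X$, and its probability need not be $\lambda(Y|X)$.
\end{remark}

\section{Conclusions}\label{SEC:CONC}

Over a strictly positive divisible probability on a countable algebra, we have determined which systems of antecedents can obey the Equation in Stalnaker's logic. There is a largest one, and it is defined by the renewal property. Its first-degree part consists, up to equivalence, of the conjoined conditionals. For proper sentences with inner antecedents in a tenable system, all models in which that system is admissible assign the same probabilities, and iteration is given by formula (\ref{EQ:ITER}). With the largest system, these sentences express every proposition definable by a proper sentence in the sequence model.

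We have not treated conditioning events of probability zero, which the coherence-based approach allows. Nor does the necessity proof cover a fixed finite algebra of ordinary events, since it subdivides constituents. The classification in these two settings remains open.

\end{document}
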